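# The Price of Adaptive Dose Allocation for Simultaneous Credible Bands in Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed design, the Bayesian simultaneous credible band (BSCB) of Yang, Han, Liu and Hall (2026) has frequentist coverage, exactly under the independent Jeffreys prior and asymptotically under regular priors. We determine how far this guarantee extends when doses are chosen at interim analyses. Consider a polynomial of degree $p$, independent Gaussian errors, and a D-optimal first stage with $n_0\ge2(p+1)$ patients. The remaining $n-n_0$ patients are assigned to arbitrary doses in the dose range, using at most $k$ interim analyses. We prove that the smallest critical constant making the hyperbolic least squares band valid under every such allocation rule satisfies

$$
\lambda_*^2\asymp\log(p+1)+(p+1)\min\{k,\log(n/n_0)\},
$$

with constants depending only on the confidence level. As $p\to\infty$, the fixed-design value $\sqrt{2\log p}$ remains correct to first order if the adaptive part amounts to $o(\log p)$ first-stage dose groups. It is too small by an unbounded factor if that number divided by $\log p$ diverges, even with one interim analysis. The worst-case coverage of the Jeffreys BSCB then tends to zero. We also give explicit chi-square bounds for fixed $p$, $k$ and $n_0$ as $n\to\infty$.

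## 1 Introduction

A simultaneous band describes the uncertainty in a dose–response curve over the whole dose range. Yang et al. (2026) constructed Bayesian simultaneous credible bands (BSCBs) for polynomial regression and connected them with the exact frequentist simultaneous confidence band (FSCB). The two bands coincide under the independent Jeffreys prior, and they agree asymptotically under a broad class of priors. Both results concern fixed designs.

One motivation given for the Bayesian approach is that inference can be updated across the stages of clinical development. If later doses are chosen from earlier responses, the likelihood keeps its form, and the BSCB keeps its exact posterior probability. Its frequentist coverage need not survive. We ask how much the band must be widened to restore it.

Earlier work on adaptive designs falls into three groups.

(i) *Worst-case error rates in clinical trials.* Proschan and Hunsberger (1995) and Graf et al. (2014) computed the largest type I error caused by interim changes of sample size in comparisons of treatment means.

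(ii) *Guarantees for adaptive linear regression.* Lai and Wei (1982) proved asymptotic normality under a stability condition, which can fail in batched experiments (Zhang, Janson and Murphy, 2020). With $d$ coefficients and a well-spread first stage, the inequality of Abbasi-Yadkori, Pál and Szepesvári (2011) gives a squared critical constant of order $d+d\log(n/n_0)$. Lin et al. (2023) obtained smaller bounds when only a few coordinates of the covariate are adaptive.

(iii) *Lower bounds.* Khamaru et al. (2021) and Lattimore (2023) showed that a price of order $d\log n$ can be unavoidable, even for one linear functional and for arbitrary estimators. Hu and Simchi-Levi (2026) gave a sharp result for a specially constructed kernel on a two-dimensional domain.

These lower bounds use sequential sampling with covariate vectors or kernels built for the purpose. In a dose–response trial, each patient receives one scalar dose $x$, which determines the whole covariate vector $(1,x,\dots,x^p)$. There are few interim analyses, and the adaptive part may be a small fraction of the trial. The results above do not determine the price in this setting. When $n$ is comparable to $n_0$, they leave the whole range between $\log p$ and $p$ for the squared critical constant.

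We make three contributions, for independent Gaussian errors and a class of first-stage designs that includes the D-optimal design. First, we construct allocation rules that force a squared standardized error of order $(p+1)\min\{k,\log(n/n_0)\}$ at the highest dose. Second, we prove a matching upper bound for the entire band, in which the additive term $d$ of (ii) is replaced by $\log d$. Together these determine the order of the critical constant jointly in $p$, $k$, $n_0$ and $n$. Third, we show that neither coverage guarantee for the BSCB extends to general multi-stage allocation rules, and we quantify the failure.

Section 2 gives the setting and describes the constructions. Section 3 states the results, and Section 4 evaluates them for a quadratic model. Section 5 discusses their scope. The proofs are in Appendices A–E.

## 2 Methodology

### 2.1 Preliminaries

Rescale the dose range to $[-1,1]$. Let $p\ge1$ and $d=p+1$, and consider

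$$
Y_i=f_\theta(x_i)+\sigma\varepsilon_i,\qquad f_\theta(x)=\mathbf x^T\theta,\qquad \mathbf x=(1,x,\dots,x^p)^T,\qquad i=1,\dots,n.
$$

The $\varepsilon_i$ are independent $N(0,1)$ variables, and $\theta$ and $\sigma$ are unknown. Write $X$ for the design matrix, $\hat\theta$ for the least squares estimator, and $\hat\sigma^2$ for the residual sum of squares divided by $n-d$. The hyperbolic band

$$
\mathbf x^T\hat\theta\pm\lambda\hat\sigma\sqrt{\mathbf x^T(X^TX)^{-1}\mathbf x},\qquad x\in[-1,1],\tag{1}
$$

covers $f_\theta$ exactly when $\sup_x|T(x)|\le\lambda$, where

$$
T(x)=\frac{\mathbf x^T(\hat\theta-\theta)}{\hat\sigma\sqrt{\mathbf x^T(X^TX)^{-1}\mathbf x}}.
$$

The BSCB is the posterior mean curve plus or minus a multiple of the posterior standard deviation. The multiple is chosen to give simultaneous posterior probability $1-\alpha$. Under the independent Jeffreys prior $d\theta\,d\sigma/\sigma$, the BSCB is (1) with $\lambda=\lambda_J(X)$, the FSCB constant computed as if the realized design had been fixed.

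### 2.2 Adaptive allocation and the critical constant

The total sample size $n$ and the first $n_0$ doses are fixed, with $2d\le n_0<n$. We call these first observations stage 0 and put $m=n_0/d$.

An allocation rule with at most $k\ge1$ interim analyses divides the other patients into at most $k$ further stages. The size and doses of each stage are measurable functions of the data from earlier stages. Any dose in $[-1,1]$ is allowed. Denote the class of these rules by $\mathcal A_k$. Fully sequential allocation corresponds to $k=n-n_0$.

Define

$$
\lambda_*=\inf\Big\{\lambda:\ P_{\theta,\sigma}\big(\sup_x|T(x)|\le\lambda\big)\ge1-\alpha\ \text{ for all }\theta,\sigma\text{ and all rules in }\mathcal A_k\Big\}
$$

and

$$
D=d\min\{k,\log(n/n_0)\}.
$$

### 2.3 The first-stage design

Let $\mathcal P$ be the space of real polynomials of degree at most $p$. We use the coordinate

$$
\tau(x)=\frac p\pi\arccos x\in[0,p].
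$$

Write $f[\tau]=f(\cos(\pi\tau/p))$ and $\|f\|_\tau^2=\int_0^pf[\tau]^2d\tau$. Let $X_0$ be the design matrix of stage 0, and put

$$
\|f\|_0^2=\sum_{i\le n_0}f(x_i)^2,\qquad K_0(x,y)=\mathbf x^T(X_0^TX_0)^{-1}\mathbf y .
$$

We use two conditions, with a constant $B\ge1$.

**(R1)** For all $f\in\mathcal P$, $\ B^{-1}m\|f\|_\tau^2\le\|f\|_0^2\le Bm\|f\|_\tau^2$.

**(R2)** For all $x,y\in[-1,1]$, $\ |K_0(x,y)|\le \dfrac{B}{m\,(1+|\tau(x)-\tau(y)|)}$.

The first says that information is spread over the dose range. The second bounds the covariance of the first-stage fit at distant doses. Both hold for the D-optimal design, which Yang et al. (2026) use in their simulations.

**Proposition 2.1.** *The D-optimal design, with $m$ patients at each of its $d$ support points, satisfies (R1) and (R2) with an absolute constant $B$.*

The proof is in Appendix E.

### 2.4 Construction of the allocation rules

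The standardized error at a dose $x$ is proportional to $\sum_iq_x(x_i)\varepsilon_i$, where $q_x$ is the normalized reproducing kernel of the final design. Suppose that a polynomial $w$ has $p$ zeros in the dose range and is correlated with the errors observed so far. Assigning further patients to its zeros does not change $\sum_iw(x_i)\varepsilon_i$ or $\sum_iw(x_i)^2$. It does, however, bring $q_x$ close to a multiple of $w$.

The difficulty is to achieve this with few patients. We give $w$ an amplitude proportional to $\tau^{-1/3}$ near the highest dose, and we allocate to its $i$th zero in proportion to $i^{-2/3}$. Then $O(ms)$ patients suffice to select any one of $e^{cs}$ well-separated kernels. This gives the bound for one interim analysis.

With more analyses, the zeros are located step by step, and each step adds order $p$ to the squared error. This is a parallel, batched form of stochastic approximation (Robbins and Monro, 1951). Feedback from past errors to covariates also drives the examples of Lai and Wei (1982) and Lattimore (2023).

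The idea of distorting orthogonal polynomials by adding point masses comes from work on the Steklov problem (Rakhmanov, 1979; Aptekarev, Denisov and Tulyakov, 2016). A similar range of critical constants, from $\sqrt{\log d}$ to $\sqrt d$, occurs in post-selection inference (Berk et al., 2013).

## 3 Theoretical properties

Throughout, $c$ and $C$ are positive constants depending only on $B$ and, where a level is involved, on $\alpha\in(0,1)$. The same convention applies to $\lesssim$, $\gtrsim$ and $\asymp$.

### 3.1 Lower bound at a single dose

**Theorem 3.1.** *Assume (R1). For every $\theta$ there is a rule in $\mathcal A_k$, with nonrandom stage sizes, such that for every $\sigma>0$,*

$$
P_{\theta,\sigma}\big\{T(1)\ge c\sqrt D\big\}\ge1-Ce^{-cD}.
$$

The rule is built for a specified $\theta$, such as the zero curve, and does not use $\sigma$. The error occurs at a dose fixed in advance and involves no optional stopping.

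The theorem also restricts data-dependent multipliers in (1). Any such multiplier with coverage $1-\alpha$ under this rule must be at least $c\sqrt D$ with probability at least $1-\alpha-Ce^{-cD}$. The proof is in Appendix B.

### 3.2 The order of the critical constant

**Theorem 3.2.** *Assume (R1) and (R2). Then*

$$
c\,(\log d+D)\le\lambda_*^2\le C\,(\log d+D).\tag{2}
$$

*Moreover, for every $0<\eta\le1$,*

$$
\lambda_*\le(1+\eta)\sqrt{2\log d}+C\eta^{-1}\sqrt{1+D}.\tag{3}
$$

*If $p\to\infty$ with $B$ and $\alpha$ fixed, then for any sequence of values $k\ge1$,*

$$
\frac{\lambda_*}{\sqrt{2\log d}}\longrightarrow
\begin{cases}
1&\text{if }(n-n_0)/(m\log d)\to0,\\
\infty&\text{if }(n-n_0)/(m\log d)\to\infty.
\end{cases}\tag{4}
$$

For the D-optimal design, $(n-n_0)/m$ is the size of the adaptive part measured in first-stage dose groups. The transition therefore occurs when a fraction of order $(\log p)/p$ of the patients is allocated adaptively.

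For $n\le2n_0$, one interim analysis costs as much as fully sequential allocation, up to a constant. For larger $n$, each analysis adds order $p$ to $\lambda_*^2$ until there are about $\log(n/n_0)$ of them. The proof is in Appendix C.

### 3.3 Frequentist coverage of the BSCB

**Theorem 3.3.** *Assume (R1) and $D\ge C\log d$, with $C$ sufficiently large. Fix $(\theta,\sigma)$ and use the rule of Theorem 3.1.*

*(a) The BSCB under the independent Jeffreys prior has coverage at most $Ce^{-cD}$.*

*(b) Let $n_0\to\infty$ with $p$, $k$, $B$ and $n/n_0$ fixed. Consider a fixed prior with density $h(\theta,\sigma)/\sigma$, where $h$ is bounded, and is continuous and positive at the true parameter. The upper limit of the coverage of its BSCB is at most $Ce^{-cD}$.*

Part (b) includes the normal–gamma, normal–half-normal and normal–half-Cauchy priors with fixed hyperparameters. In this regime the posterior is consistent, yet the loss of coverage persists. See Appendix D.

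### 3.4 Explicit bounds for a fixed degree

Write $\chi^2_{\nu,1-\alpha}$ for the $(1-\alpha)$ quantile of $\chi^2_\nu$.

**Theorem 3.4.** *Fix $p$, $k\ge2$, a first stage of full rank, $\theta$, and distinct points $u_1,\dots,u_p\in(-1,1)$. As $n\to\infty$, there are rules in $\mathcal A_k$ under which $T(x)^2$ converges in distribution to $\chi^2_{p(k-1)}$, for every $\sigma$ and every $x\notin\{u_1,\dots,u_p\}$. Under these rules the upper limit of the coverage of the Jeffreys BSCB is at most*

$$
P\big(\chi^2_{p(k-1)}\le\chi^2_{p+1,1-\alpha}\big).
$$

*Furthermore,*

$$
\chi^2_{p(k-1),1-\alpha}\le\liminf_{n\to\infty}\lambda_*^2\le\limsup_{n\to\infty}\lambda_*^2\le\chi^2_{(p+1)(k+1),1-\alpha}.
$$

The ratio of the two outer bounds tends to one when both $p$ and $k$ grow. The proof is in Appendix D.

## 4 Application to a quadratic dose–response model

Take $p=2$ and $1-\alpha=0.95$, as in the Phase II example of Yang et al. (2026). For a large fixed design, the critical constant is at most Scheffé's value, about $2.80$. Table 1 evaluates Theorem 3.4 in this case.

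**Table 1.** Bounds as $n\to\infty$ with a fixed first stage. Entries are chi-square probabilities and square roots of quantiles, rounded outward.

| Interim analyses $k$ | Worst-case coverage of the Jeffreys BSCB | Range for $\lambda_*$ |
|---|---|---|
| 3 | at most 0.91 | 3.08 to 4.59 |
| 4 | at most 0.75 | 3.54 to 5.00 |
| 5 | at most 0.55 | 3.93 to 5.38 |
| 6 | at most 0.36 | 4.27 to 5.72 |

The posterior simultaneous probability is exactly $0.95$ for every data set in all four cases. A check of posterior coverage therefore cannot detect the problem.

## 5 Discussion

Under (R1) and (R2), Theorem 3.2 determines the order of the widening that protects a hyperbolic band against all allocation rules with a given budget. It also identifies how much adaptation leaves the fixed-design constant correct to first order.

These are worst-case results. The rules introduce new dose levels and are designed to cause errors at a specified curve, so a particular prespecified rule may need much less correction. The constants in Theorems 3.1–3.3 have not been optimized and are not intended for numerical use at small $p$.

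The lower bounds concern bands of the form (1) and the BSCBs in Theorem 3.3. They do not apply to procedures with a different centre, such as combinations of stagewise estimates with fixed weights. The leading constant in (2), and the effect of restricting all stages to a fixed list of doses, are not determined here.

## Appendix A: Auxiliary results

### A.1 The standardized error

Put

$$
\langle f,g\rangle=\sum_{i\le n}f(x_i)g(x_i),\qquad\|f\|^2=\langle f,f\rangle,\qquad\xi(f)=\sum_{i\le n}f(x_i)\varepsilon_i .
$$

A subscript $0$ restricts a sum to stage 0, and $\xi_+=\xi-\xi_0$. Suprema over $f$ are taken in $\mathcal P$.

Let $q_x\in\mathcal P$ be the unit vector orthogonal to $\{g\in\mathcal P:g(x)=0\}$ with $q_x(x)>0$. Then $\langle q_x,f\rangle=f(x)/q_x(x)$ for $f\in\mathcal P$, and the normal equations give

$$
T(x)=\frac\sigma{\hat\sigma}Z(x),\qquad Z(x)=\xi(q_x).
$$

Let $\Xi=\sup_{\|f\|=1}\xi(f)$ and $\Xi_0=\sup_{\|f\|_0=1}\xi_0(f)$, so that $\Xi_0^2\sim\chi_d^2$. The corresponding squared supremum for any one stage is, given the past, chi-square with at most $d$ degrees of freedom. Cauchy–Schwarz across stages and the least squares decomposition give

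$$
\Xi^2\text{ is stochastically at most }\chi^2_{d(k+1)},\qquad\frac{(n-d)\hat\sigma^2}{\sigma^2}=\sum_{i\le n}\varepsilon_i^2-\Xi^2.\tag{A.1}
$$

**Lemma A.1.** *Let $w\in\mathcal P$ satisfy $w(x)>0$. Suppose that $|\langle w,g\rangle|\le\delta\|w\|\|g\|$ whenever $g\in\mathcal P$ and $g(x)=0$. Then*

$$
\big\|q_x-w/\|w\|\big\|\le2\delta,\qquad\big|Z(x)-\xi(w)/\|w\|\big|\le2\delta\,\Xi.
$$

*Proof.* Write $w/\|w\|=aq_x+g$ with $g(x)=0$. Then $\|g\|\le\delta$ and $a=(1-\|g\|^2)^{1/2}\ge1-\|g\|$. ∎

### A.2 Probability inequalities

We use three published inequalities. For the first two, in which $\varepsilon$ is a standard Gaussian vector, see Boucheron, Lugosi and Massart (2013).

*Gaussian concentration.* If $Q$ is a fixed subset of the Euclidean unit ball, then $\sup_{v\in Q}v^T\varepsilon$ deviates from its mean by more than $u$, in either specified direction, with probability at most $e^{-u^2/2}$.

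*Sudakov's inequality.* If $v_1,\dots,v_N$ have mutual distances at least $\delta$, then $E\max_jv_j^T\varepsilon\ge c\delta\sqrt{\log N}$.

*The self-normalized inequality* (Abbasi-Yadkori et al., 2011, Theorem 1). Under any allocation rule, with probability at least $1-\delta$,

$$
\sup_{\|f\|=1}\xi_+(f)^2\le\log\frac{\det X^TX}{\det X_0^TX_0}+2\log\frac1\delta.\tag{A.2}
$$

### A.3 Polynomial inequalities

Call $\{x:i-1\le\tau(x)\le i\}$ cell $i$, for $1\le i\le p$. By Bernstein's inequality, differentiation in $\tau$ has norm at most $\pi$ on trigonometric polynomials of degree $p$ in $\pi\tau/p$, in both the uniform and the $L^2$ norm. On a unit interval, $\max f^2\le\int(f^2+2|ff'|)$. Hence

$$
\sum_{i=1}^p\max_{\text{cell }i}\big\{f^2+(\partial_\tau f)^2\big\}\lesssim\|f\|_\tau^2,\qquad f\in\mathcal P.\tag{A.3}
$$

Let $z_j=\cos(\pi j/p)$ for $0\le j\le p$. Discrete orthogonality of the cosines gives

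$$
\sum_{j=0}^pf(z_j)^2\asymp\|f\|_\tau^2,\qquad f\in\mathcal P.\tag{A.4}
$$

Let $F(t)=\{\sin(dt/2)/(d\sin(t/2))\}^2$. For $y=\cos u$, define $\phi_y\in\mathcal P$ by

$$
\phi_y(\cos t)=\frac{F(t-u)+F(t+u)}{1+F(2u)}.
$$

Then

$$
\phi_y(y)=1,\qquad0\le\phi_y(x)\le2\min\{1,|\tau(x)-\tau(y)|^{-2}\},\tag{A.5}
$$

and $\phi_y(x)\ge2/\pi^2$ when $|\tau(x)-\tau(y)|\le1/2$. Applying (R1) to $\phi_y$ gives

$$
\#\{i\le n_0:\tau(x_i)\in[t,t+1]\}\lesssim m\quad\text{for every }t.\tag{A.6}
$$

## Appendix B: Proof of Theorem 3.1

### B.1 Sampling at the zeros

For an integer $1\le s\le p$, put

$$
b_j=\min\{(s/j)^{1/3},\,s/j\}\quad(j\ge1),\qquad b_0=b_1.
$$

Let $\mathcal W_s$ consist of the $w\in\mathcal P$ with

$$
b_j/2\le(-1)^jw(z_j)\le2b_j,\qquad0\le j\le p.
$$

Such a polynomial has $w(1)>0$ and $\|w\|_\tau^2\asymp s$. It has exactly one zero $y_i$ in the interior of each cell $i$. Sums over the nodes $z_j$ or the zeros $y_i$ always stop at index $p$.

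**Lemma B.1.** *Let $w\in\mathcal W_s$ and $s\le R\le R'$. If $g\in\mathcal P$ and $g(1)=0$, then*

$$
\sum_{j\le R}g(z_j)^2\lesssim\frac{R'}s\sum_{i\le R'}\Big(\frac{R'}i\Big)^{2/3}g(y_i)^2+\Big(\frac R{R'}\Big)^2\|g\|_\tau^2 .
$$

*Proof.* The polynomial $\Omega$ defined by $\Omega(\cos t)=\sin t\sin pt$ has zeros $z_0,\dots,z_p$. It satisfies $\Omega'(z_j)=-(-1)^jc_jp$, where $c_0=c_p=2$ and $c_j=1$ otherwise. Let $L_j(x)=\Omega(x)/\{\Omega'(z_j)(x-z_j)\}$. With $t_j=\pi j/p$,

$$
|L_j(\cos t)|=\frac{\sin t\,|\sin pt|}{2c_jp\,\sin\frac{t+t_j}2\,\big|\sin\frac{t-t_j}2\big|}.
$$

We always have $\sin t\le2\sin\frac{t+t_j}2$, and the reverse inequality holds up to a constant when $|t-t_j|\le\pi/(2p)$. Thus

$$
|L_j[\tau]|\lesssim\frac1{1+|\tau-j|},\qquad|L_j[\tau]|\gtrsim1\ \text{ if }|\tau-j|\le\tfrac12.\tag{B.1}
$$

The same formula gives $|L_j(y_i)|\lesssim i/j^2$ for $j\ge2i$. By (A.3) and (A.4), the matrix $(L_j(y_i))$ has operator norm $O(1)$.

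Lagrange interpolation gives

$$
w(x)=\Omega(x)\sum_j\frac{\beta_j}{x-z_j},\qquad\beta_j=\frac{w(z_j)}{\Omega'(z_j)}<0,\qquad|\beta_j|\asymp\frac{b_j}p.\tag{B.2}
$$

Put $\gamma_j=(-1)^jc_jw(z_j)\asymp b_j$. Differentiating (B.2) at a zero yields

$$
\Omega(y_i)w'(y_i)=p\,\Gamma_i,\qquad\Gamma_i=\sum_j\gamma_jL_j(y_i)^2\gtrsim b_i .
$$

The last inequality uses (B.1) at the node nearest to $y_i$ in the coordinate $\tau$.

We also have $1-y_i\gtrsim(i/p)^2$. This is immediate unless $i=1$ and $\tau(y_1)\le1/2$. In that case (B.2) gives

$$
\frac{|\beta_0|}{1-y_1}=\sum_{j\ge1}\frac{|\beta_j|}{y_1-z_j}\lesssim|\beta_0|\sum_{j\ge1}\frac{p^2}{j^2},
$$

which proves it.

Now interpolate at $1,y_1,\dots,y_p$. Since $g(1)=0$,

$$
g=\sum_ig(y_i)\ell_i,\qquad\ell_i(x)=\frac{(1-x)w(x)}{(1-y_i)w'(y_i)(x-y_i)}.
$$

The preceding identities show that

$$
\ell_i(z_j)=\frac{(1-z_j)\gamma_j}{(1-y_i)\Gamma_i}L_j(y_i)=\frac{U_j}{V_i}L_j(y_i),\qquad0\le U_j\lesssim j^2b_j,\quad V_i\gtrsim i^2b_i.\tag{B.3}
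$$

For $j\le R$ and $i>R'$, we have $U_j\lesssim Rs$ and $V_i\gtrsim R's$. The operator norm bound and (A.3) show that the terms $i>R'$ contribute at most $C(R/R')\|g\|_\tau$ to the Euclidean norm of $(g(z_j))_{j\le R}$.

Split the indices $i\le R'$ into blocks $I\le i<2I$, where $I$ is a power of two. Let $g_I$ be the part of $\sum_ig(y_i)\ell_i$ from one block, and let $E_I$ be the sum of $g(y_i)^2$ over that block.

For $j<4I$, we have $U_j\lesssim I^2b_I\lesssim V_i$. Hence $\sum_{j<4I}g_I(z_j)^2\lesssim E_I$. For $j\ge4I$, (B.3) gives $|\ell_i(z_j)|\lesssim b_j/(Ib_I)$. Cauchy–Schwarz and $\sum_jb_j^2\lesssim s$ then yield

$$
\sum_jg_I(z_j)^2\lesssim\Big(1+\frac s{Ib_I^2}\Big)E_I\lesssim\frac{R'}s\Big(\frac{R'}I\Big)^{1/3}E_I.
$$

Add the blocks by the triangle inequality, and use

$$
\Big\{\sum_I(R'/I)^{1/6}E_I^{1/2}\Big\}^2\le\sum_I(I/R')^{1/3}\sum_I(R'/I)^{2/3}E_I.
$$

The first sum on the right is a bounded geometric series. This proves the lemma. ∎

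### B.2 One interim analysis

**Lemma B.2.** *There is a constant $C_1$ with the following property. If $16\le s\le p$ and $n-n_0\ge C_1ms$, then some rule in $\mathcal A_1$ gives $Z(1)\ge c\sqrt s$ with probability at least $1-Ce^{-cs}$.*

*Proof.* **Step 1: realizing a given kernel.** Let $A\ge2$ be an integer to be chosen. The implied constants in Steps 1 and 2 do not depend on $A$. Put $R=A^3s$ and $R'=A^4s$.

Given $w\in\mathcal W_s$, assign $\lceil A^6m(R'/i)^{2/3}\rceil$ patients to $y_i$ for each $i\le\min(R',p)$. This uses at most $4A^{10}ms$ patients. Assign all remaining patients to $y_1$.

Since $w$ vanishes at every new dose, $\|w\|^2=\|w\|_0^2\asymp ms$ and $\langle w,g\rangle=\langle w,g\rangle_0$. Suppose that $g(1)=0$. Write $w=w_1+w_2$ and $g=g_1+g_2$, where

$$
w_1=\sum_{j\le As}w(z_j)L_j,\qquad g_1=\sum_{j\le R}g(z_j)L_j.
$$

By (R1), (A.4), Lemma B.1 and the bound $\sum_{j>As}b_j^2\le s/A$,

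$$
\|w_1\|_0\lesssim\|w\|,\qquad\|w_2\|_0\lesssim A^{-1/2}\|w\|,\qquad\|g_1\|_0\lesssim A^{-1}\|g\|,\qquad\|g_2\|_0\lesssim\|g\|.
$$

These bound $\langle w_2,g\rangle_0$ and $\langle w_1,g_1\rangle_0$. For $\langle w_1,g_2\rangle_0$, use (B.1) and Cauchy–Schwarz to obtain

$$
g_2[\tau]^2\lesssim\frac{\|g\|_\tau^2}{A^3s}\quad(\tau\le A^2s),\qquad w_1[\tau]^2\lesssim\frac{As^2}{\tau^2}\quad(\tau>A^2s).
$$

By (A.6), the sums of these squares over the first-stage doses in the respective regions are $O(\|g\|^2/A)$ and $O(\|w\|^2/A)$. Altogether, $|\langle w,g\rangle|\lesssim A^{-1/2}\|w\|\|g\|$. Lemma A.1 gives

$$
\big\|q_1-w/\|w\|_0\big\|_0\lesssim A^{-1/2}.\tag{B.4}
$$

**Step 2: many separated kernels.** Let $s'=\lfloor s/2\rfloor\ge8$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{s'/8}$ words $a\in\{0,1\}^{s'}$ at mutual Hamming distances at least $s'/8$. Define $w_a\in\mathcal W_s$ by

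$$
w_a(z_j)=(-1)^jb_j(1+a_j),
$$

where $a_j=0$ outside $1\le j\le s'$.

For two distinct words, pair each coordinate $j$ where they differ with the common coordinate $j+s'$. Both coordinates have $b\ge1$. For every real $\rho$,

$$
(1-\rho)^2+(1-2\rho)^2\ge\tfrac15,\qquad(1-\rho)^2+(2-\rho)^2\ge\tfrac15.
$$

It follows that $\|w_a-\rho w_{a'}\|_0^2\gtrsim ms$. The polynomials $w_a/\|w_a\|_0$ are therefore separated in $\|\cdot\|_0$ by a positive constant.

Let $q^a$ be the kernel $q_1$ of the design that Step 1 builds for $w_a$. Choose $A$ so large that, by (B.4), the $q^a$ are also separated by a positive constant. Set $C_1=4A^{10}$.

**Step 3: selection.** At the interim analysis, choose the word $\hat a$ maximizing

$$
\sum_{i\le n_0}q^a(x_i)\{Y_i-f_\theta(x_i)\}=\sigma\xi_0(q^a),
$$

and run its design. Sudakov's inequality gives $E\max_a\xi_0(q^a)\ge3c\sqrt s$ for some $c>0$. Since $\|q^a\|_0\le1$, concentration gives $\xi_0(q^{\hat a})\ge2c\sqrt s$ with probability at least $1-e^{-c^2s/2}$.

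Given stage 0, $\xi_+(q^{\hat a})$ is centred normal with variance at most one. It is therefore at least $-c\sqrt s$ with the same probability bound. Adding the two parts proves the lemma. ∎

### B.3 Several interim analyses

Here we take $s=p$, so that $b_j\ge1$ for all $j\le p$.

**Lemma B.3.** *There are an absolute constant $\delta>0$, a set $\mathcal I\subset\{1,\dots,p\}$ with $|\mathcal I|\gtrsim p$, and points $u_i\in[i-1+2\delta,\,i-2\delta]$ for $i\in\mathcal I$, with the following property. Whenever $|v_i-u_i|\le\delta$ for all $i\in\mathcal I$, there is $w\in\mathcal W_p$ such that, for all $i\in\mathcal I$,*

$$
w[v_i]=0,\qquad(-1)^i\frac{w[u]}{u-v_i}\ge c\quad\text{if }|u-u_i|\le\delta,\ u\ne v_i.\tag{B.5}
$$

*Proof.* Define $w^\circ\in\mathcal P$ by $w^\circ(z_j)=(-1)^jb_j$. Bernstein's inequality gives $\int_0^p(\partial_\tau w^\circ)^2d\tau\le C_0p$ for an absolute $C_0$. At least half the cells contribute at most $2C_0$ each. For an absolute integer $A$ chosen below, take a set $\mathcal I$ of at least $p/(2A)$ such cells in one residue class modulo $A$.

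Let $u_i$ be the $\tau$-coordinate of the zero of $w^\circ$ in cell $i\in\mathcal I$. In that cell,

$$
|w^\circ[\tau]|\le(2C_0|\tau-u_i|)^{1/2}.
$$

Since $b_j\ge1$, the point $u_i$ is at least $1/(2C_0)$ from both ends of the cell. Take $\delta\le1/(4C_0)$.

Let $\phi_i$ be the polynomial (A.5) centred at the dose with coordinate $v_i$. For $A$ large, the matrix $(\phi_i[v_l])_{l,i\in\mathcal I}$ has unit diagonal and off-diagonal row sums at most $1/2$. We can therefore choose coefficients $a_i$, with $\max_i|a_i|\lesssim\sqrt\delta$, such that $w=w^\circ+\sum_ia_i\phi_i$ vanishes at every $v_i$. By (A.5), $\sup|w-w^\circ|\lesssim\sqrt\delta$. Fix $\delta$ small enough that this supremum is at most $1/2$. Then $w\in\mathcal W_p$.

The sign in (B.5) follows because $w$ has only one zero in the cell. For the magnitude, let $x$ and $y$ be the doses with coordinates $u$ and $v_i$. By (B.2),

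$$
w(x)=\Omega(x)(y-x)\sum_j\frac{\beta_j}{(x-z_j)(y-z_j)},
$$

and all terms of the sum have the same sign. Put $t=\pi u/p$. Both $u$ and $v_i$ are at least $\delta$ from the integers, so

$$
|\Omega(x)|\asymp\sin t,\qquad|x-y|\asymp\frac{|u-v_i|\sin t}p,\qquad|x-z_i|,\ |y-z_i|\lesssim\frac{\sin t}p.
$$

Keeping only the term $j=i$, for which $|\beta_i|\gtrsim1/p$, proves (B.5). ∎

**Lemma B.4.** *There are constants $J_0$ and $C_2$ with the following property. If $J\ge J_0$ and $n\ge C_29^Jn_0$, then some rule in $\mathcal A_{J+1}$ with nonrandom stage sizes gives $Z(1)\ge c\sqrt{Jp}$ with probability at least $1-Ce^{-cJp}$.*

*Proof.* Start from $u_{i,1}=u_i$ for $i\in\mathcal I$. At stage $l=1,\dots,J$, assign $M_l=\lceil m\rceil9^l$ patients to the dose with coordinate $u_{i,l}$, for each $i\in\mathcal I$. Let $e_{i,l}$ be the sum of their errors divided by $\sqrt{M_l}$. These variables are independent $N(0,1)$, and their signs can be computed from the responses and $f_\theta$. Set

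$$
u_{i,l+1}=u_{i,l}-(-1)^i\delta3^{-l}\operatorname{sgn}(e_{i,l}).
$$

All these points stay within $\delta$ of $u_i$. Apply Lemma B.3 with $v_i=u_{i,J+1}$ to obtain $w$, with zeros $y_1,\dots,y_p$.

At stage $J+1$, assign $\lceil\Lambda m9^J(p/i)^{2/3}\rceil$ patients to each $y_i$, and assign the remainder to $y_1$. The constant $\Lambda$ is chosen below. Once it is fixed, the design is feasible for a suitable $C_2$.

Summing the geometric series of later steps gives

$$
\tfrac12\delta3^{-l}\le(-1)^i(u_{i,l}-v_i)\operatorname{sgn}(e_{i,l})\le\tfrac32\delta3^{-l}.
$$

By (B.5), $w[u_{i,l}]e_{i,l}\gtrsim3^{-l}|e_{i,l}|$. By the mean value theorem and (A.3), $\sum_iw[u_{i,l}]^2\lesssim9^{-l}p$. The last stage contributes nothing to $\|w\|$ or $\xi(w)$. Consequently,

$$
\|w\|^2\lesssim mJp,\qquad\xi(w)\ge c\sqrt m\sum_{i,l}|e_{i,l}|-C\sqrt{mp}\;\Xi_0.
$$

By concentration and (A.1), with probability at least $1-Ce^{-cJp}$,

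$$
\sum_{i,l}|e_{i,l}|\ge\tfrac12J|\mathcal I|,\qquad\Xi_0\le C\sqrt{Jp},\qquad\Xi\le C\sqrt{Jp}.
$$

On this event $\xi(w)\ge\sqrt m\,p\,(cJ-C\sqrt J)$. For $J\ge J_0$ it follows that $\xi(w)/\|w\|\gtrsim\sqrt{Jp}$. None of these constants depends on $\Lambda$.

Let $\|\cdot\|_-$ be the norm formed from stages $0,\dots,J$, and suppose that $g(1)=0$. Use (R1) and (A.3), followed by (A.4) and Lemma B.1. In the lemma take $R=R'=s=p$; its last term is then absent, since it arises only from indices $i>R'$. We obtain

$$
\|g\|_-^2\lesssim m9^J\|g\|_\tau^2\lesssim m9^J\sum_{i\le p}(p/i)^{2/3}g(y_i)^2\le\Lambda^{-1}\|g\|^2.
$$

Thus $|\langle w,g\rangle|\le\|w\|\|g\|_-\lesssim\Lambda^{-1/2}\|w\|\|g\|$. On the event above, Lemma A.1 gives

$$
Z(1)\ge(c-C\Lambda^{-1/2})\sqrt{Jp}.
$$

Choosing $\Lambda$ large completes the proof. ∎

### B.4 Conclusion

Put $H=\min\{k,\log(n/n_0)\}$. If $H$ exceeds a sufficiently large constant $H_0$, take $J=\lfloor H/4\rfloor$. Then $J\ge J_0$, $J+1\le k$ and $C_29^J\le e^H\le n/n_0$. Lemma B.4 applies, with $Jp\asymp D$.

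If $H\le H_0$, take

$$
s=\min\Big\{p,\Big\lfloor\frac{n-n_0}{C_1m}\Big\rfloor\Big\}.
$$

Since $D\le H_0d$ and $D\le(n-n_0)/m$, we have $s\ge cD-1$. If $s\ge16$, Lemma B.2 applies. Otherwise $D$ is bounded, and the assertion is trivial after enlarging $C$.

In every case, $Z(1)\ge c\sqrt D$ with probability at least $1-Ce^{-cD}$. Finally, (A.1) and $n\ge2d$ give $\hat\sigma^2/\sigma^2\le2n^{-1}\sum_i\varepsilon_i^2$. This is at most $8$ with probability at least $1-e^{-cn}$, and $n\ge D$. Theorem 3.1 follows. ∎

## Appendix C: Proof of Theorem 3.2

### C.1 The contribution of the first stage

The next lemma holds simultaneously for every possible choice of the later doses.

**Lemma C.1.** *Assume (R1) and (R2). Let $r=1+(n-n_0)/m$ and $0<\eta\le1$. With probability at least $1-\alpha/3$,*

$$
|\xi_0(q_x)|\le(1+\eta)\sqrt{2\log d}+C\eta^{-1}\sqrt r
$$

*for all $x,x_{n_0+1},\dots,x_n\in[-1,1]$.*

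*Proof.* Fix a cell $j$. Let $G_j$ be the supremum of $|\xi_0(q_x)|$ over $x$ in that cell and all later doses. Let $\psi(y)$ be the distance from $\tau(y)$ to $[j-1,j]$.

For one such kernel $q=q_x$, define the signed measure

$$
\mu=\frac{\delta_x}{q(x)}-\sum_{i>n_0}q(x_i)\delta_{x_i}.
$$

Then $\langle q,f\rangle_0=\int f\,d\mu$ for $f\in\mathcal P$, so $q(z)=\int K_0(z,y)\mu(dy)$. By (A.5) and (R1),

$$
\frac1{q(x)}=\langle q,\phi_x\rangle\le\|\phi_x\|\lesssim\sqrt{mr}.
$$

Also $\sum_{i>n_0}|q(x_i)|\le\sqrt{mr}$. The total variation of $\mu$ is therefore $O(\sqrt{mr})$.

Write $\psi q=g+h$, where

$$
g(z)=\int\{\psi(z)-\psi(y)\}K_0(z,y)\mu(dy),\qquad h(z)=\int\psi(y)K_0(z,y)\mu(dy).
$$

Since $\psi$ is 1-Lipschitz in $\tau$, (R2) gives $\sup|g|\lesssim\sqrt{r/m}$. The function $h$ belongs to $\mathcal P$. Because $\psi(x)=0$,

$$
\|h\|_0^2=\int h\psi\,d\mu=-\sum_{i>n_0}h(x_i)\{g(x_i)+h(x_i)\}\le\frac14\sum_{i>n_0}g(x_i)^2\lesssim r^2.\tag{C.1}
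$$

For $R\ge1$, put $a_1=\mathbf 1\{\psi\le R\}$ and $a_2=\mathbf 1\{\psi>R\}/\psi$. Then

$$
q=a_1q+a_2h+a_2g,\tag{C.2}
$$

and (A.6) gives $\|a_1\|_0^2\lesssim mR$ and $\|a_2\|_0^2\lesssim m/R$. For any fixed function $a$, expansion in an orthonormal basis gives

$$
E\sup_{\|f\|_0\le1}\xi_0(af)^2=\sum_{i\le n_0}a(x_i)^2K_0(x_i,x_i)\le\frac Bm\|a\|_0^2.\tag{C.3}
$$

By (C.1) and (C.3), the first two terms of (C.2) contribute at most $C\sqrt R$ and $Cr/\sqrt R$ to $EG_j$.

For the third term we may assume $R<p$, since otherwise $a_2=0$. We have $\xi_0(a_2g)=\int V\,d\mu$, where

$$
V(y)=\xi_0\big(a_2\{\psi-\psi(y)\}K_0(\cdot,y)\big).
$$

This centred Gaussian process does not depend on the later doses. By (R2), its variance is $O(1/(mR))$.

Write $V=V_1-\psi V_2$, where $V_1(y)=\xi_0(a_2\psi K_0(\cdot,y))$ and $V_2(y)=\xi_0(a_2K_0(\cdot,y))$. Both are polynomials in $\mathcal P$. Since $a_2\psi\le1$, $a_2\le1$ and $\|K_0(\cdot,y)\|_0^2\le B/m$, (C.3) gives $E\sup|V_l|\lesssim\sqrt{d/m}$ for $l=1,2$.

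Bernstein's inequality now bounds the expected Lipschitz constant of $V$ in $\tau$ by $Cd^{3/2}m^{-1/2}$. The Gaussian maximal inequality on a grid of mesh $d^{-2}$ yields

$$
E\sup|V|\lesssim\sqrt{\frac{\log d}{mR}}+\frac1{\sqrt{md}}\lesssim\sqrt{\frac{\log d}{mR}}.
$$

Combining the three terms,

$$
EG_j\lesssim\sqrt R+\frac r{\sqrt R}+\sqrt{\frac{r\log d}R}.
$$

Take $R$ to be a large constant times $r/\eta^2$. Then $EG_j\le\eta\sqrt{2\log d}+C\eta^{-1}\sqrt r$.

Every kernel has $\|q\|_0\le1$. By concentration and a union bound, with probability at least $1-\alpha/3$, no $G_j$ exceeds its mean by more than $\sqrt{2\log(3d/\alpha)}$. ∎

### C.2 The upper bound

Put $\kappa=(n-n_0)/n_0$. By (R2), $\sum_{i>n_0}K_0(x_i,x_i)\le Bd\kappa$. The arithmetic–geometric mean inequality gives

$$
\log\frac{\det X^TX}{\det X_0^TX_0}\le d\log(1+B\kappa)\le Bd\log(n/n_0).\tag{C.4}
$$

**Case $n\le2n_0$.** Here $D=d\log(1+\kappa)\asymp d\kappa=r-1$. Lemma C.1, (A.2) and (C.4) show that $\sup_x|Z(x)|$ is bounded by the right side of (3) with probability at least $1-2\alpha/3$.

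The residual sum of squares is at least that of stage 0, which is distributed as $\sigma^2\chi^2_{n_0-d}$. Moreover, $n_0-d\ge d$ and $n-d\le(1+2\kappa)(n_0-d)$. Hence, with probability at least $1-\alpha/3$,

$$
\sigma/\hat\sigma\le(1+\kappa)(1+Cd^{-1/2}).
$$

Since $(\kappa+d^{-1/2})\sqrt{\log d}\lesssim\sqrt{1+D}$, inequality (3) follows.

**Case $n>2n_0$.** We use $\sup_x|Z(x)|\le\Xi$. If $k\le\log(n/n_0)$, apply (A.1). Otherwise use $\Xi\le\Xi_0+\sup_{\|f\|=1}\xi_+(f)$ together with (A.2) and (C.4). In both cases, $\Xi^2\le CD$ with probability at least $1-\alpha/2$.

It remains to bound $\hat\sigma$ from below. Observation $i>n_0$ increases the residual sum of squares by

$$
\sigma^2\frac{(\varepsilon_i-a_i)^2}{1+h_i},
$$

where $a_i$ and $h_i$ are determined by earlier errors and $0\le h_i\le K_0(x_i,x_i)\le B$. For every real $a$ and $t>0$, we have $Ee^{-t(\varepsilon_i-a)^2}\le(1+2t)^{-1/2}$. Successive conditioning and Markov's inequality with $t=1/\rho$ give

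$$
P\Big\{\sum_{i>n_0}(\varepsilon_i-a_i)^2\le\rho(n-n_0)\Big\}\le\big(e\sqrt{\rho/2}\big)^{n-n_0}.
$$

For a small $\rho=\rho(\alpha)$, this is at most $\alpha/2$. Since $n-n_0\ge n/2$, we have $\hat\sigma\ge c\sigma$ outside this event. This proves (3), and hence the upper bound in (2).

### C.3 The lower bound and the transition

The class $\mathcal A_k$ contains fixed designs. By de la Garza (1954), the information matrix of a full-rank fixed design equals that of a design with positive weights on $d$ points of $[-1,1]$. The Lagrange polynomials at those points are orthogonal, and they are proportional to the corresponding $q_x$. The values of $Z$ at those points are thus independent $N(0,1)$ variables, independent of $\hat\sigma$.

Therefore $\lambda_*$ is at least the $(1-\alpha)$ quantile of their studentized maximum modulus. Since $n-d\ge d$, this quantile is at least $c\sqrt{\log d}$, and it equals $(1+o(1))\sqrt{2\log d}$ as $d\to\infty$.

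Theorem 3.1 gives $\lambda_*\ge c\sqrt D$ once $Ce^{-cD}<1-\alpha$. For smaller $D$, the same bound follows from $\lambda_*\ge c\sqrt{\log d}$. This completes (2).

Finally,

$$
\tfrac12\min\Big\{d,\frac{n-n_0}m\Big\}\le D\le\frac{n-n_0}m.
$$

The second limit in (4) follows from (2). The first follows from the fixed-design lower bound and (3), letting $p\to\infty$ and then $\eta\to0$. ∎

## Appendix D: Proofs of Theorems 3.3 and 3.4

### D.1 Proof of Theorem 3.3

We first bound $\lambda_J(X)$ by the usual crossing argument (compare Naiman, 1986). For a fixed design, $Z$ is a smooth Gaussian process with unit variance and at most $p$ zeros. By Rice's formula, the expected number of upcrossings of $u>0$ by $|Z|$ is $e^{-u^2/2}$ times the expected number of zeros. Including one endpoint gives $P(\sup|Z|>u)\le de^{-u^2/2}$.

Integrating over the independent $\hat\sigma$, with $\nu=n-d\ge d$, gives

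$$
\alpha\le d\,\{1+\lambda_J(X)^2/\nu\}^{-\nu/2},\qquad\text{so}\qquad\lambda_J(X)^2\le C\log d.\tag{D.1}
$$

This bound holds for every full-rank $X$, including an adaptively realized one. Part (a) follows from Theorem 3.1.

For (b), the smallest eigenvalue of $X^TX$ tends to infinity by (R1). By (A.1), $(\hat\theta,\hat\sigma)$ is consistent, so the Jeffreys posterior concentrates at the true parameter.

The new posterior has density $h/E_J(h\mid\text{data})$ relative to the Jeffreys posterior, where $E_J$ is expectation under the latter. By the assumptions on $h$, this density tends to one in posterior $L^2$, in probability.

For a posterior draw $\vartheta$, put $U=(X^TX)^{1/2}(\vartheta-\hat\theta)/\hat\sigma$. Under the Jeffreys posterior, $U$ is standard multivariate $t_\nu$, with bounded fourth moments as $\nu\to\infty$. Under the new posterior, $U$ therefore has mean $o_P(1)$ and covariance $I+o_P(1)$. Its law differs from the multivariate $t_\nu$ law by $o_P(1)$ in total variation.

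Apply (D.1) at level $\alpha/2$. With probability tending to one, the BSCB is contained in (1) with $\lambda=C\sqrt{\log d}$, where $C$ does not depend on $h$. Theorem 3.1 again applies. ∎

### D.2 Proof of Theorem 3.4

Let $w^\circ(x)=\prod_i(x-u_i)$ and $N=\lfloor\{(n-n_0)/(kp)\}^{1/k}\rfloor$. Start from the doses $u_{i,1}=u_i$.

At stage $l\le k-1$, assign $N^l$ patients to each $u_{i,l}$. Write the mean of their values $Y-f_\theta$ as $r_{i,l}=\sigma N^{-l/2}e_{i,l}$. The $e_{i,l}$ are independent $N(0,1)$. Set

$$
u_{i,l+1}=u_{i,l}-\frac{N^{1/4}r_{i,l}}{(w^\circ)'(u_i)},
$$

truncated to $[-1,1]$. Truncation occurs with probability tending to zero. At stage $k$, divide the remaining patients among the $u_{i,k}$, with at least $N^k$ at each.

The polynomial $w(x)=\prod_i(x-u_{i,k})$ converges in probability to $w^\circ$. The first step dominates the difference $u_{i,l}-u_{i,k}$, so

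$$
N^{l/2}w(u_{i,l})=\sigma N^{1/4}\{e_{i,l}+o_P(1)\}.
$$

Put $S=\sum_{i,l}e_{i,l}^2\sim\chi^2_{p(k-1)}$. Stage 0 contributes $O_P(1)$ to both $\|w\|^2$ and $\xi(w)$, and stage $k$ contributes nothing. Hence

$$
\|w\|^2=\sigma^2N^{1/2}\{S+o_P(1)\},\qquad\xi(w)=\sigma N^{1/4}\{S+o_P(1)\}.
$$

Fix $x\notin\{u_1,\dots,u_p\}$. If $g(x)=0$, interpolation at $x,u_{1,k},\dots,u_{p,k}$ gives $\sup|g|\le O_P(N^{-k/2})\|g\|$, uniformly in $g$. The norm of $g$ over stages $0,\dots,k-1$ is thus $O_P(N^{-1/2})\|g\|$. Lemma A.1, applied to $w$ or $-w$, and (A.1) give $T(x)^2=S+o_P(1)$.

This proves the limit law and the lower bound on $\lambda_*$. The coverage bound follows because $\lambda_J(X)$ is at most Scheffé's constant, whose square tends to $\chi^2_{d,1-\alpha}$. The upper bound on $\lambda_*$ follows from $\sup|Z|\le\Xi$ and (A.1), which also shows that $\hat\sigma/\sigma\to1$ in probability, uniformly over rules and parameters. ∎

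## Appendix E: Proof of Proposition 2.1

Let $P$ be the Legendre polynomial of degree $p$, and put $N=p(p+1)$ and $\omega=(1-x^2)P'$. Legendre's equation gives $\omega'=-NP$. The D-optimal design is supported on the zeros $\zeta_0,\dots,\zeta_p$ of $\omega$ (Hoel, 1958). Its Lagrange polynomials $\mathcal L_j$ satisfy

$$
mK_0(x,y)=\sum_j\mathcal L_j(x)\mathcal L_j(y),\qquad\sum_j\mathcal L_j(x)^2\le1.\tag{E.1}
$$

The inequality is the equivalence theorem of Kiefer and Wolfowitz (1960). Below we use standard identities for Legendre functions (Szegő, 1975).

**A formula for the kernel.** Let $a(x)=\operatorname{artanh}x$. The Legendre function of the second kind is $Q=aP-W$, where $W$ is a polynomial of degree $p-1$. It satisfies $(1-x^2)(PQ'-P'Q)=1$. Put

$$
\tilde\omega=(1-x^2)Q',\qquad\varphi=\tilde\omega-a\omega=P-(1-x^2)W'\in\mathcal P.
$$

At every node, including the endpoints, $\varphi(\zeta_j)=1/P(\zeta_j)=-N/\omega'(\zeta_j)$. Partial fractions give

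$$
\frac{\varphi(x)}{\omega(x)}=-N\sum_j\frac1{\omega'(\zeta_j)^2(x-\zeta_j)}.
$$

Subtracting the same identity at $y$ yields

$$
mK_0(x,y)=\frac{\tilde\omega(x)\omega(y)-\tilde\omega(y)\omega(x)-\{a(x)-a(y)\}\omega(x)\omega(y)}{N(x-y)}.\tag{E.2}
$$

**Bounds on $\omega$ and $\tilde\omega$.** Let $G(t)$ be either function evaluated at $\cos t$. Then $G''-\cot t\,G'+NG=0$. With $\rho=p+1/2$, the function $v=G/\sqrt{\sin t}$ satisfies

$$
v''+\Big(\rho^2-\frac3{4\sin^2t}\Big)v=0.
$$

The energy $\mathcal E=v'^2+\rho^2v^2$ therefore obeys $|\mathcal E'|\le3\mathcal E/(4\rho\sin^2t)$.

For even $p$ we have $|P(0)|\asymp p^{-1/2}$, and for odd $p$ we have $|P'(0)|\asymp p^{1/2}$. Parity and the Wronskian identity then give $\mathcal E(\pi/2)\asymp p^3$ for both choices of $G$. Integrating the differential inequality shows that

$$
\mathcal E(t)\asymp p^3,\qquad1/p\le t\le\pi-1/p.\tag{E.3}
$$

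On $(0,\pi/2)$, the function $G^2+G'^2/N$ is nondecreasing, since its derivative is $2\cot t\,G'^2/N$. By (E.3), it is $O(1)$ at $t=1/p$. Bernstein's inequality and $|P|\le1$ also give $|\omega(\cos t)|\le p\sin t$. Using symmetry about $\pi/2$, we conclude that

$$
|\omega(\cos t)|\lesssim\sqrt{p\sin t},\qquad|\tilde\omega(\cos t)|\lesssim1+\sqrt{p\sin t},\qquad0<t<\pi.\tag{E.4}
$$

**Condition (R2).** Let $x=\cos t$ and $y=\cos u$. If $|t-u|\le1/p$, the bound follows from (E.1). Otherwise put $S=\sin\frac{t+u}2$. Then $pS\gtrsim1$, both $\sin t$ and $\sin u$ are at most $2S$, and

$$
S=\sqrt{\sin t\sin u}\,\cosh\frac{a(x)-a(y)}2.
$$

By (E.4), the numerator of (E.2) is $O(pS)$. The denominator has absolute value $2NS|\sin\frac{t-u}2|$. Thus $m|K_0(x,y)|\lesssim1/(p|t-u|)$, which proves (R2). The endpoints follow by continuity.

**Condition (R1).** By (E.1) and Bernstein's inequality, the angles $\arccos\zeta_j$ are at least $1/p$ apart. The upper bound in (R1) then follows from (A.3).

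For the lower bound, use the Lobatto quadrature rule at the $\zeta_j$. It has weights $\varpi_j=2/\{NP(\zeta_j)^2\}$ and is exact through degree $2p-1$. At an interior node, the energy associated with $\omega$ equals $N^2P(\zeta_j)^2(1-\zeta_j^2)^{1/2}$. Hence (E.3) gives

$$
\varpi_j\asymp(1-\zeta_j^2)^{1/2}/p.
$$

Let $f\in\mathcal P$ vanish at $\pm1$. For $\gamma=0$ and $\gamma=1$,

$$
\int_{-1}^1\frac{f(x)^2}{(1-x^2)^\gamma}\,dx\le\sum_{j:\,|\zeta_j|<1}\frac{\varpi_jf(\zeta_j)^2}{(1-\zeta_j^2)^\gamma}.\tag{E.5}
$$

For $\gamma=1$ this is an equality, by exactness. For $\gamma=0$ it follows by Legendre expansion, since the rule assigns to $P^2$ the value $2/p\ge2/(2p+1)$.

A linear map that is a contraction between two pairs of weighted $L^2$ spaces is also a contraction for the geometric means of the weights (Stein and Weiss, 1958). Applied to the map from the interior values to $f$, this gives (E.5) for $\gamma=1/2$. Thus $\|f\|_\tau^2\lesssim\sum_jf(\zeta_j)^2$.

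Finally, the two endpoint Lagrange polynomials are $mK_0(\cdot,\pm1)$. By (R2), they have bounded $\|\cdot\|_\tau$ norm. Subtracting them extends the inequality to every $f\in\mathcal P$, which proves (R1). ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Aptekarev, A., Denisov, S. and Tulyakov, D. (2016). On a problem by Steklov. *Journal of the American Mathematical Society* 29, 1117–1165.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics* 41, 802–837.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

de la Garza, A. (1954). Spacing of information in polynomial regression. *Annals of Mathematical Statistics* 25, 123–130.

Graf, A. C., Bauer, P., Glimm, E. and Koenig, F. (2014). Maximum type 1 error rate inflation in multiarmed clinical trials with adaptive interim sample size modifications. *Biometrical Journal* 56, 614–630.

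Hoel, P. G. (1958). Efficiency problems in polynomial estimation. *Annals of Mathematical Statistics* 29, 1134–1145.

Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 363–366.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of Machine Learning Research* 195, 2095–2113.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

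Naiman, D. Q. (1986). Conservative confidence bands in curvilinear regression. *Annals of Statistics* 14, 896–906.

Proschan, M. A. and Hunsberger, S. A. (1995). Designed extension of studies based on conditional power. *Biometrics* 51, 1315–1324.

Rakhmanov, E. A. (1979). On Steklov's conjecture in the theory of orthogonal polynomials. *Matematicheskii Sbornik* 108(150), 581–608.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics* 22, 400–407.

Stein, E. M. and Weiss, G. (1958). Interpolation of operators with change of measures. *Transactions of the American Mathematical Society* 87, 159–172.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, F., Han, Y., Liu, W. and Hall, I. (2026). Bayesian simultaneous credible bands for polynomial regression. arXiv:2606.28015.

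Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *Advances in Neural Information Processing Systems* 33.
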